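\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}

\title{Dimension-Free Approximation of Lipschitz Observations\\
by Differences of Convex Lipschitz Ones in Gauss Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the standard Gaussian measure on $\R^n$, every $1$-Lipschitz function lies within $\varepsilon$, in $L^2$, of a difference of two convex $L$-Lipschitz functions, where $L$ does not depend on $n$. The best such $L$ satisfies $\log L=\varepsilon^{-2+o(1)}$. For normalized polynomials of fixed degree $d\geq 2$, the $L^2$ norm of the convex parts required in the worst case for a precision $\eta$ is of exact order $\log^{d-2}(1/\eta)$. The approximation also holds on the uniform discrete cube for functions of total influence at most one. Consequently, a sequence of Boolean functions is noise sensitive if and only if it is asymptotically uncorrelated with all convex $1$-Lipschitz functions.
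\end{abstract}

\section*{Introduction}

Concentration of measure comes in two classical forms. When $Z\in\R^n$ is a standard Gaussian vector, every $1$-Lipschitz $f:\R^n\to\R$ satisfies, with absolute constants,
\begin{align}\label{eq:conc}
  \forall t>0:\quad \mathbb P\left(|f(Z)-\E[f(Z)]|\geq t\right)\leq Ce^{-ct^2}
\end{align}
(see \cite{LED01}). When $Z$ is uniform on $\{-1,1\}^n$, the theorem of Talagrand \cite{TAL95} gives the same bound provided that $f$ is also \emph{convex}. Random vectors with this second property are called convexly concentrated.

Products, polynomials and resolvents are usually not convex. The standard way to reach them is to write the observation as a difference $g_1-g_2$ of convex Lipschitz functions. This was done for linear spectral statistics in \cite{GZ00}, for traces of noncommutative polynomials in \cite{MS12} and for quadratic forms in \cite{ADA15}. Louart \cite{LOU22}, whose work is our starting point, applies it to entrywise products and to the resolvent $Q^z=(zI-\frac1nXX^T)^{-1}$, and speaks of a degeneracy of convex concentration under multiplication.

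The two convex parts can be much steeper than the observation itself. For a quadratic form, splitting the matrix into its positive and negative parts costs a constant. For the resolvent, \cite[Appendix B]{LOU22} adds a multiple of $\frac1n\tr(XX^T)$. If $A$ has rank one and norm one, this turns the $O(n^{-1/2})$-Lipschitz observation $\tr(AQ^z)$ into pieces that are only $O(1)$-Lipschitz. The general regularization method \cite{LL86,CEP98} loses the same factor. It approximates a $1$-Lipschitz function within $\varepsilon$ by one that becomes convex after addition of $\|x\|^2/2\varepsilon$, and this correction has slope $\sqrt n/\varepsilon$ at a typical point.

Is the class of convex Lipschitz observations really poorer than the Lipschitz class in high dimension, or does the loss come from these constructions? Our main result says that the dimension disappears as soon as a small error in mean square is allowed.\footnote{By \eqref{eq:conc}, a constant already approximates $f$ with an error of order one. The theorem concerns errors that are small compared to this scale.} To our knowledge, this was not known even for general polynomials of degree three.

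\begin{theorem}[Lipschitz observations]\label{the:main}
There exist absolute constants $C,c,\varepsilon_0>0$ with the following properties, $Z$ being a standard Gaussian vector of $\R^n$.
\begin{enumerate}
\item For every $n$, every $\varepsilon\in(0,\frac12]$ and every $f$ in the Gaussian Sobolev space with $\E\|\nabla f(Z)\|^2\leq1$ (in particular every $1$-Lipschitz $f$), there exist convex $L$-Lipschitz functions $g_1,g_2:\R^n\to\R$ such that
\begin{align}\label{eq:approx}
  \E\left[\big(f(Z)-g_1(Z)+g_2(Z)\big)^2\right]\leq\varepsilon^2,
\end{align}
with $L=\exp\left(C\varepsilon^{-2}\log^2(1/\varepsilon)\right)$.
\item For every $\varepsilon\leq\varepsilon_0$, there exist $n$ and a $1$-Lipschitz $f$ for which \eqref{eq:approx} requires $L\geq\exp(c\varepsilon^{-2})$.
\end{enumerate}
\end{theorem}

In particular, convex observations control the others. Suppose that a random vector $X$ has a density $1+h$ with respect to the law of $Z$, with $\E[h(Z)^2]\leq1$. If $|\E g(X)-\E g(Z)|\leq\delta$ for all convex $1$-Lipschitz $g$, then $|\E f(X)-\E f(Z)|\leq\varepsilon+2L\delta$ for all $1$-Lipschitz $f$, in every dimension.

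For a fixed number of factors, the degeneracy through products can be measured exactly. Write $\|f\|_2^2=\E[f(Z)^2]$. Let $K_d(\eta)$ be the infimum of the numbers $K$ such that, in every dimension, every polynomial $p$ of degree at most $d$ with $\|p\|_2\leq1$ admits convex functions $g_1,g_2$ satisfying
\begin{align*}
  \|p-g_1+g_2\|_2\leq\eta\qquad\text{and}\qquad\|g_1\|_2+\|g_2\|_2\leq K.
\end{align*}

\begin{theorem}[Gaussian polynomials]\label{the:poly}
There exists an absolute constant $C$ such that for all $d\geq2$ and $\eta\in(0,\frac12]$:
\begin{align*}
  \frac{\log^{d-2}(1/\eta)}{4\,(d-2)!}\ \leq\ K_d(\eta)\ \leq\ e^{Cd\log^2d}\,\log^{d-2}(1/\eta).
\end{align*}
\end{theorem}

Each factor beyond the second thus costs one logarithm of the precision, and no exact dimension-free decomposition exists from degree three on. The extremal example is built from the powers of a Gaussian symmetric matrix. It also marks a limit of our results, which do not transfer to arbitrary convexly concentrated vectors: for those, the dimension-free bound on quadratic forms of \cite{ADA15} has no cubic analogue (Corollary~\ref{cor:cubic}).

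They do transfer to the discrete cube. Expand $f:\{-1,1\}^n\to\R$ as $f(x)=\sum_{S\subset[n]}\hat f(S)\prod_{i\in S}x_i$, and set, for the uniform measure,
\begin{align*}
  I(f)=\sum_S|S|\hat f(S)^2,\qquad
  w_d(f)^2=\sum_{1\leq|S|\leq d}\hat f(S)^2,\qquad
  D(f)=\sup_g|\Cov(f,g)|,
\end{align*}
where $g$ ranges over the convex $1$-Lipschitz functions on $\R^n$. It is classical that such a $g$ has total influence $I(g)\leq2$. The first statement below is a converse.

\begin{theorem}[Discrete cube]\label{the:cube}
Let $Z$ be uniform on $\{-1,1\}^n$. There exists an absolute constant $C$ such that:
\begin{enumerate}
\item If $I(f)\leq1$ and $\varepsilon\in(0,\frac12]$, then \eqref{eq:approx} holds for some convex $L$-Lipschitz $g_1,g_2:\R^n\to\R$, with $L=\exp\left(C\varepsilon^{-2}\log^2(1/\varepsilon)\right)$.
\item If $\E[f(Z)^2]\leq1$ and $d\geq2$, then
\begin{align}\label{eq:inverse}
  e^{-Cd\log^2d}\,w_d(f)^3\ \leq\ D(f)\ \leq\ \sqrt2\left(w_d(f)+d^{-1/2}\right).
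\end{align}
\end{enumerate}
\end{theorem}

A sequence of Boolean functions $f_n$ is noise sensitive exactly when $w_d(f_n)\to0$ for every $d$ \cite{BKS99}. By \eqref{eq:inverse}, this is equivalent to $D(f_n)\to0$. Benjamini, Kalai and Schramm \cite{BKS99} characterized noise sensitivity through correlation with half-spaces for \emph{monotone} functions. Mossel and Neeman \cite{MN18} showed that half-spaces do not suffice in general, and that they do after a random restriction of the coordinates. With convex Lipschitz test functions, neither monotonicity nor restriction is needed.

We first introduce the convex correlation of a function and describe the cone dual to the convex functions (\textbf{Section 1}). We then show that a lower bound on the convex correlation of Hermite polynomials yields approximations (\textbf{Section 2}). This lower bound is the heart of the paper, and it is proved by an induction that doubles the degree (\textbf{Section 3}). We deduce the approximation theorems (\textbf{Section 4}) and finish with the random matrix example (\textbf{Section 5}). The appendix contains an auxiliary transport argument.

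\section{Notation and first properties}

Unless stated otherwise, expectations refer to the standard Gaussian measure $\gamma$ on the Euclidean space at hand, and $\langle f,g\rangle=\E[fg]$. The letter $C$ denotes absolute constants that may vary. The Euclidean norm of a vector or a tensor is $\|\cdot\|$, and the Frobenius norm of a matrix is $\|\cdot\|_F$. For a random matrix $A$ (possibly a vector or a scalar) and $q\geq1$, we set
\begin{align*}
  \|A\|_q=\left(\E\tr\big[(AA^T)^{q/2}\big]\right)^{1/q}.
\end{align*}
These norms satisfy H\"older's inequality. They do not increase under conditional expectation or extraction of a submatrix.

We use standard facts on Hermite expansions \cite{JAN97}. Let $H_d(x)\in(\R^n)^{\otimes d}$ be the Hermite tensor, defined by $e^{\theta^Tx-\|\theta\|^2/2}=\sum_d\theta^{\otimes d}\cdot H_d(x)/d!$. The chaos $\cH_d$ consists of the polynomials $T\cdot H_d$ with $T$ a symmetric tensor, and $\|T\cdot H_d\|_2^2=d!\|T\|^2$. We write $\Pi_d$ for the orthogonal projection on $\cH_d$, and $\Pi_{\leq d}=\Pi_0+\cdots+\Pi_d$. Gaussian integration by parts and Bessel's inequality read
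\begin{align}\label{eq:hermite}
  \E[uH_d]=\E[\nabla^du],\qquad\|\E[uH_d]\|^2\leq d!\,\E[u^2].
\end{align}
For $r\in[-1,1]$, the Ornstein--Uhlenbeck operator $P_ru(x)=\E[u(rx+\sqrt{1-r^2}Z)]$ acts on $\cH_d$ as multiplication by $r^d$. It preserves convexity, including for negative $r$.

\begin{lemma}\label{lem:smooth}
For $u\in L^2(\gamma)$, the function $P_{1/2}u$ is smooth, $\|\nabla^2P_{1/2}u\|_2\leq\|u\|_2$ and $\|\nabla P_{1/2}u\|_4\leq\|u\|_2$.
\end{lemma}
\begin{proof}
The first bound follows from $j(j-1)4^{-j}\leq1$. For the second, let $v=P_{\sqrt3/2}u$. Then $\|\nabla P_{1/2}u\|\leq3^{-1/2}P_{1/\sqrt3}\|\nabla v\|$ pointwise, and $P_{1/\sqrt3}$ is a contraction from $L^2$ to $L^4$ by hypercontractivity. Finally $\|\nabla v\|_2^2\leq3\|u\|_2^2$, because $j(3/4)^j\leq3$.
\end{proof}

Let $\cC$ be the cone of convex functions of $L^2(\gamma)$. It is closed, since convex functions that converge almost everywhere to a finite limit converge everywhere. Its intersections with closed balls are therefore weakly compact.

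\begin{definition}
The \emph{convex correlation} of $h\in L^2(\gamma)$ is
\begin{align*}
  \cN(h)=\max\left\{|\langle h,g\rangle|\ :\ g\in\cC,\ \|g\|_2\leq1\right\}.
\end{align*}
We denote by $c_d$ the infimum of $\cN(p)$ over all dimensions, all $j\leq d$ and all $p\in\cH_j$ with $\|p\|_2=1$.
\end{definition}

For a symmetric matrix, $A=A_+-A_-$ is the decomposition into positive and negative parts. Testing $x^TAx-\tr A$ against $x^TA_\pm x-\tr A_\pm$ gives $c_2\geq1/\sqrt2$. Our main task is to bound $c_d$ from below for all $d$. For this we need a description of the dual cone
\begin{align*}
  \cC^*=\left\{h\in L^2(\gamma)\ :\ \langle h,g\rangle\geq0\text{ for all }g\in\cC\right\},
\end{align*}
which can be read as an infinitesimal form of Strassen's theorem \cite{STR65} with a norm estimate. Let $W^{2,2}$ be the Gaussian Sobolev space of order two.

\begin{proposition}\label{pro:dual}
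For every $h\in\cC^*$, there exists a field $\Sigma$ of positive semidefinite $n\times n$ matrices such that $\|\Sigma\|_2\leq\|h\|_2$ and
\begin{align*}
  \forall f\in W^{2,2}:\quad\langle h,f\rangle=\E\tr(\Sigma\nabla^2f).
\end{align*}
\end{proposition}

The proof relies on optimal transport and is independent of the rest of the paper. It is given in Appendix~\ref{app:dual}.

\section{From convex correlation to approximation}

A convex function that correlates with an element of $\cH_j$ also has components in the other chaoses. We remove them by extrapolation along the convex functions $P_rg$, $r\in[-1,1]$. We use the coefficient inequality of V.~A.~Markov \cite{RIV90}: if a real polynomial of degree at most $J$ is bounded by $1$ on $[-1,1]$, then its coefficient of order $i$ has modulus at most $J^i/i!$.

\begin{proposition}\label{pro:extrapolation}
Let $J\geq d\geq2$ be integers, assume that $c_d>0$, and set
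\begin{align*}
  \Lambda=\Lambda(d,J)=\frac{(d+1)\,2^d\,(2J)^{d-2}}{c_d}.
\end{align*}
Every polynomial $p$ of degree at most $d$ with $\|p\|_2\leq1$ can be written $p=P_{1/2}(g_1-g_2+e)$, where $g_1,g_2\in\cC$, $\|g_1\|_2+\|g_2\|_2\leq\Lambda$ and $\|e\|_2\leq2^{-J}\Lambda$.
\end{proposition}

\begin{proof}
Fix $h\in L^2(\gamma)$ and $2\leq j\leq d$. Choose $g\in\cC$ with $\|g\|_2\leq1$ and $|\langle\Pi_jh,g\rangle|\geq c_d\|\Pi_jh\|_2$. Subtracting an affine function, we may assume that $\Pi_{\leq1}g=0$, so that $\|P_rg\|_2\leq r^2$. The series
\begin{align*}
  \sum_{i\geq0}a_ir^i=r^{-2}\langle h,P_rg\rangle,\qquad a_i=\langle\Pi_{i+2}h,\Pi_{i+2}g\rangle,
\end{align*}
is then bounded by $\cN(h)$ on $[-1,1]$, and $\sum_i|a_i|\leq\|h\|_2$. Its truncation at order $J$ is bounded by $\cN(h)+2^{-J}\|h\|_2$ on $[-\frac12,\frac12]$. Markov's inequality gives
\begin{align*}
  c_d\|\Pi_jh\|_2\leq|a_{j-2}|\leq(2J)^{j-2}\left(\cN(h)+2^{-J}\|h\|_2\right).
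\end{align*}
For $j\leq1$, the function $\Pi_jh$ is convex, so $\|\Pi_jh\|_2\leq\cN(h)$.

The polynomial $q=\sum_j2^j\Pi_jp$ satisfies $P_{1/2}q=p$ and $\|q\|_2\leq2^d$. For every $h\in L^2(\gamma)$, we thus have
\begin{align*}
  \langle h,q\rangle\leq2^d\|\Pi_{\leq d}h\|_2\leq\Lambda\,\cN(h)+2^{-J}\Lambda\|h\|_2.
\end{align*}
The right-hand side is the support function of the set of all $g_1-g_2+e$ obeying the stated bounds. This set is convex and weakly compact, so it contains $q$ by the Hahn--Banach theorem.
\end{proof}

\section{Convex correlation through products}

\begin{proposition}\label{pro:correlation}
For every $d\geq2$, one has $c_d\geq\exp(-Cd\log^2d)$.
\end{proposition}

Here is the idea of the induction. If $p\in\cH_d$ has a small convex correlation, Proposition~\ref{pro:dual} represents it approximately by a field $\Sigma=V^2$ that almost annihilates the Hessians of convex functions. The approximation in degree $m$ then forces $V$ to almost annihilate the Jacobians of polynomial maps of degree $m-1$. Now the component of degree $d$ is obtained by distributing $d-2$ derivatives between the two factors $V$. If $d\leq2m-1$, one of the factors receives at most $m-2$ derivatives, and this factor is small.

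In Sections \ref{sse:field} to \ref{sse:doubling}, we fix integers $m\geq2$ and $m<d\leq2m-1$, and assume that $c_m>0$. We also fix $p\in\cH_d$ and $\delta\in(0,\frac12]$ such that $\|p\|_2=1$ and $\cN(p)\leq\delta$.

\subsection{A positive matrix field and its square root}\label{sse:field}

\begin{lemma}\label{lem:field}
Set $s=2^{-16}d^{-5}$ and $r=\sqrt{1-s}$. There exists a field $V$ of positive semidefinite matrices with $\|V\|_4\leq1$ such that
\begin{align}\label{eq:null}
  \forall g\in\cC\cap W^{2,2}:\quad\E\tr(V^2\nabla^2g)\leq2\delta\|g\|_2,
\end{align}
and such that the smooth field $W=P_rV$ satisfies $\E\tr(W^2\nabla^2p)\geq\frac18$.
\end{lemma}

\begin{proof}
Let $g_0$ be the projection of $-p$ on $\cC$, and let $h=p+g_0$. Then $h\in\cC^*$ and $\langle h,g_0\rangle=0$. Hence $\|g_0\|_2^2=-\langle p,g_0\rangle\leq\delta\|g_0\|_2$, which gives
\begin{align*}
  \cN(h)\leq2\delta,\qquad\|h\|_2^2=\langle h,p\rangle=1-\|g_0\|_2^2\in[\tfrac34,1].
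\end{align*}
Let $\Sigma_0$ be the field associated with $h$ by Proposition~\ref{pro:dual}. Put $t=1-1/d$, $\Sigma=P_t\Sigma_0$ and $V=\Sigma^{1/2}$. Then $\|V\|_4^2=\|\Sigma\|_2\leq1$, and for $g\in W^{2,2}$:
\begin{align*}
  \E\tr(\Sigma\nabla^2g)=t^{-2}\langle h,P_t(g-\Pi_{\leq1}g)\rangle.
\end{align*}
Since $\|P_t(g-\Pi_{\leq1}g)\|_2\leq t^2\|g\|_2$, this proves \eqref{eq:null}. It also gives $\E\tr(\Sigma\nabla^2p)=t^{d-2}\langle h,p\rangle\geq\frac3{4e}\geq\frac14$.

It remains to compare $W^2$ with $\Sigma$. Positive semidefinite matrices satisfy $\tr[(A^{1/2}-B^{1/2})^4]\leq\|A-B\|_F^2$ \cite[Theorem X.1.3]{BHA97}. Let $Z,Z'$ be standard Gaussian vectors with correlation $r$. By Jensen's inequality,
\begin{align*}
  \|V-W\|_4^4\leq\E\|\Sigma(Z)-\Sigma(Z')\|_F^2
  =2\sum_j(1-r^j)t^{2j}\|\Pi_j\Sigma_0\|_2^2
  \leq2s\max_j jt^{2j}\leq sd.
\end{align*}
Therefore $\|\Sigma-W^2\|_2\leq2\|V-W\|_4\leq\frac1{8d}$. We conclude with $\|\nabla^2p\|_2\leq d$.
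\end{proof}

\subsection{Polynomial maps of lower degree}

The induction hypothesis concerns scalar polynomials. As it holds in every dimension, we can apply it to vector-valued maps by adding Gaussian variables. Fix an integer $J\geq m$ and set
\begin{align*}
  \kappa=\Lambda(m,J)\left(\sqrt{2\delta}+2^{-J}\right).
\end{align*}

\begin{lemma}\label{lem:jacobian}
Let $F:\R^n\times\R^n\to\R^l$ be a polynomial map of degree at most $m-1$, and let $\nabla_xF$ be the $n\times l$ matrix of its derivatives in the first variable. Then
\begin{align*}
  \|V(x)\nabla_xF(x,y)\|_{4/3}\leq\kappa\|F\|_2.
\end{align*}
\end{lemma}

\begin{proof}
Assume that $\|F\|_2=1$. The polynomial $q(x,y,z)=z^TF(x,y)$ on $\R^{2n+l}$ has degree at most $m$ and norm one. Write $q=P_{1/2}(g_1-g_2+e)$ as in Proposition~\ref{pro:extrapolation}. Let $\bar V=(V(x),0,0)$, a matrix of size $n\times(2n+l)$. Then $V\nabla_xF$ is a submatrix of $\bar V\nabla^2q$.

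The matrices $A_i=\nabla^2P_{1/2}g_i$ are positive semidefinite. Applying \eqref{eq:null} to $P_{1/2}g_i(\cdot,y,z)$ and integrating in $(y,z)$, we get $\|\bar VA_i^{1/2}\|_2^2\leq2\delta\|g_i\|_2$. H\"older's inequality and Lemma~\ref{lem:smooth} now give
\begin{align*}
  \|\bar VA_i\|_{4/3}\leq\|\bar VA_i^{1/2}\|_2\,\|A_i^{1/2}\|_4\leq\sqrt{2\delta}\,\|g_i\|_2,
  \qquad
  \|\bar V\nabla^2P_{1/2}e\|_{4/3}\leq\|V\|_4\|e\|_2.
\end{align*}
The sum of the three bounds is at most $\kappa$.
\end{proof}

\subsection{Doubling the degree}\label{sse:doubling}

For $a\geq0$, the derivative of order $a$ of the row $\alpha$ of $W$ is a tensor of order $a+1$. Let $S_a(x)$ be the $n\times n^{a+1}$ matrix whose row $\alpha$ is the \emph{symmetrization} of this tensor, and define the deterministic matrices
\begin{align*}
  Q_{ab}=\E[S_a^TS_b].
\end{align*}

\begin{lemma}\label{lem:gram}
For every $a\geq0$, one has $\|Q_{aa}\|_F\leq a!\,s^{-a}$. If $a\leq m-2$, then also $\|Q_{aa}\|_F\leq\kappa\,a!\,s^{-a-1/2}$.
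\end{lemma}

\begin{proof}
Let $Y$ be a standard Gaussian vector. Differentiating the Gaussian kernel gives
\begin{align}\label{eq:derivative}
  \nabla^aW(x)=r^as^{-a/2}\,\E\left[V(rx+\sqrt sY)\otimes H_a(Y)\right].
\end{align}
Symmetrization is an orthogonal projection. Bessel's inequality \eqref{eq:hermite}, applied to each coordinate of $\xi^TV(rx+\sqrt sY)$, thus shows that for all $\xi\in\R^n$:
\begin{align*}
  \|\xi^TS_a(x)\|^2\leq a!\,s^{-a}\,\xi^TP_r(V^2)(x)\,\xi.
\end{align*}
The Frobenius norm is monotone on positive semidefinite matrices, so
\begin{align}\label{eq:S4}
  \|Q_{aa}\|_F\leq\|S_a\|_4^2=\|S_aS_a^T\|_2\leq a!\,s^{-a}.
\end{align}

Assume now that $a\leq m-2$ and $Q_{aa}\neq0$, and put $M=Q_{aa}/\|Q_{aa}\|_F$. The matrix $M$ is symmetric, and its columns are symmetric tensors. Consider the polynomial map $F_0=\frac1{a+1}MH_{a+1}$, of degree $a+1\leq m-1$. It satisfies
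\begin{align*}
  \|F_0\|_2^2=\frac{(a+1)!}{(a+1)^2}\leq a!,\qquad
  \partial_i(F_0)_\beta=\sum_{K\in[n]^a}M_{(i,K),\beta}\,(H_a)_K.
\end{align*}
Because the columns of $M$ are symmetric, the symmetrization can be dropped in the product $S_aM$. Let $Z$ be a standard Gaussian vector independent of $Y$, and let $U=rZ+\sqrt sY$. Identity \eqref{eq:derivative} becomes
\begin{align*}
  S_a(Z)M=r^as^{-a/2}\,\E\left[V(U)\nabla F_0(Y)\mid Z\right].
\end{align*}
The vectors $U$ and $U'=rY-\sqrt sZ$ are independent and standard, and $Y=\sqrt sU+rU'$. The map $F(x,y)=F_0(\sqrt sx+ry)$ has the same degree and norm as $F_0$, and $\nabla_xF(U,U')=\sqrt s\,\nabla F_0(Y)$. Lemma~\ref{lem:jacobian} yields
\begin{align*}
  \|S_aM\|_{4/3}\leq\kappa\sqrt{a!}\,s^{-(a+1)/2}.
\end{align*}
We conclude with $\|Q_{aa}\|_F=\E\tr(S_aMS_a^T)\leq\|S_aM\|_{4/3}\|S_a\|_4$ and \eqref{eq:S4}.
\end{proof}

\begin{lemma}\label{lem:kappa}
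For every integer $J\geq m$, one has $\kappa\geq d^{-Cd}$.
\end{lemma}

\begin{proof}
Write $p=T\cdot H_d$ with $T$ symmetric and $\|T\|=1/\sqrt{d!}$. By \eqref{eq:derivative}, all the derivatives of $W$ belong to $L^4(\gamma)$. We may therefore integrate by parts $d-2$ times and apply the Leibniz rule:
\begin{align*}
  \E\tr(W^2\nabla^2p)
  &=d(d-1)\sum_{i,j,\alpha}\ \sum_{K\in[n]^{d-2}}T_{ijK}\,\E\left[\partial_K(W_{\alpha i}W_{\alpha j})\right]\\
  &=d(d-1)\sum_{a+b=d-2}\binom{d-2}{a}\,T\cdot Q_{ab}.
\end{align*}
In the last line, $Q_{ab}$ is seen as a tensor of order $d$, and the symmetry of $T$ allowed us to symmetrize each factor.

Regard $S_a$ as an operator from $\R^{n^{a+1}}$ to $L^2(\gamma;\R^n)$, so that $Q_{ab}=S_a^*S_b$. Then
\begin{align*}
  \|Q_{ab}\|_F^2=\tr(S_aS_a^*S_bS_b^*)\leq\|Q_{aa}\|_F\|Q_{bb}\|_F.
\end{align*}
Since $a+b\leq2m-3$, one of the integers $a,b$ is at most $m-2$. Lemma~\ref{lem:gram} gives $\|Q_{ab}\|_F^2\leq\kappa\,d!\,s^{-d}$. With Lemma~\ref{lem:field}, we obtain $\frac18\leq d^2\,2^d\,s^{-d/2}\sqrt\kappa$. This is the claim, as $s=2^{-16}d^{-5}$.
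\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:correlation}]
Set $\ell_m=\log(1/c_m)$ and $\lambda=\log(1/\delta)$, and take $J=m+\lceil\lambda\rceil$. Then $\kappa\leq3\Lambda(m,J)e^{-\lambda/2}$, and Lemma~\ref{lem:kappa} gives
\begin{align*}
  \lambda\leq2\ell_m+Cm\log m+2m\log(2J).
\end{align*}
Using $\log(2J)\leq\log(16m^3)+J/(8m^3)$, we get $(1-\frac1{4m^2})\lambda\leq2\ell_m+Cm\log m$. This holds for every admissible choice of $d$, $p$ and $\delta$, in every dimension. Hence $c_{2m-1}>0$ and
\begin{align*}
  \ell_{2m-1}\leq(1+m^{-2})(2\ell_m+Cm\log m).
\end{align*}
The numbers $u_i=2^{-i}\ell_{2^i+1}$ thus satisfy $u_0\leq\log\sqrt2$ and $u_{i+1}\leq(1+4^{-i})(u_i+C(i+1))$. It follows that $u_i\leq C(i+1)^2$. Since $\ell_d$ is nondecreasing in $d$, the proposition is proved.
\end{proof}

\section{Approximation by convex Lipschitz observations}

\subsection{Gaussian vectors}

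\begin{proof}[Proof of the upper bound in Theorem~\ref{the:poly}]
Take $J=\lceil C'd^2\log(1/\eta)\rceil$ with $C'$ a large absolute constant. By Proposition~\ref{pro:correlation}, the number $\Lambda=\Lambda(d,J)$ satisfies
\begin{align}\label{eq:Lambda}
  \Lambda\leq e^{Cd\log^2d}\log^{d-2}(1/\eta)\qquad\text{and}\qquad2^{-J}\Lambda\leq\eta/2.
\end{align}
The convex functions $P_{1/2}g_1$ and $P_{1/2}g_2$ of Proposition~\ref{pro:extrapolation} give the required approximation.
\end{proof}

A truncation of the slopes makes the convex parts Lipschitz.

\begin{proposition}\label{pro:lipschitz}
Let $d\geq2$ and $\eta\in(0,\frac12]$. Every polynomial $p$ of degree at most $d$ with $\|p\|_2\leq1$ is within $\eta$, in $L^2(\gamma)$, of a difference of two convex $L$-Lipschitz functions, with $L=e^{Cd\log^2d}\eta^{-2}$.
\end{proposition}

\begin{proof}
Let $g$ be one of the two convex functions of the previous proof. Lemma~\ref{lem:smooth} gives $\|\nabla g\|_4\leq\Lambda$. Set $L=8\Lambda^2/\eta$ and
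\begin{align*}
  g^L(x)=\inf_y\left\{g(y)+L\|x-y\|\right\}.
\end{align*}
There are points where $\|\nabla g\|\leq L$, and $g^L$ lies between $g$ and its tangent plane at any such point. Thus $g^L$ is finite, convex and $L$-Lipschitz, and $\nabla g^L=\nabla g$ on $\{\|\nabla g\|\leq L\}$. By the Gaussian Poincar\'e inequality,
\begin{align*}
  \Var(g-g^L)\leq4\,\E\left[\|\nabla g\|^2\mathbf 1_{\|\nabla g\|>L}\right]\leq\frac{4\Lambda^4}{L^2}=\frac{\eta^2}{16}.
\end{align*}
Replacing each $g$ by $g^L+\E[g-g^L]$ leads to a total error of at most $\eta$. The bound on $L$ follows from \eqref{eq:Lambda} and $\log^{d-2}(1/\eta)\leq(2d)^d\eta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}, part 1]
We have $\sum_jj\|\Pi_jf\|_2^2\leq1$. For $d=\lceil4\varepsilon^{-2}\rceil$, this gives $\|f-\Pi_{\leq d}f\|_2\leq\varepsilon/2$. Apply Proposition~\ref{pro:lipschitz} to $\Pi_{\leq d}f-\E f$ with $\eta=\varepsilon/2$, and add $\E f$ to the first convex function.
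\end{proof}

\subsection{The discrete cube and noise sensitivity}

\begin{proof}[Proof of Theorem~\ref{the:cube}]
We first transfer Proposition~\ref{pro:lipschitz} to the cube. Let $Y$ be a standard Gaussian vector, and define
\begin{align*}
  Rg(x)=\E\left[g(x_1|Y_1|,\ldots,x_n|Y_n|)\right],\qquad x\in\R^n.
\end{align*}
The operator $R$ preserves convexity and does not increase Lipschitz constants. It is a contraction from $L^2(\gamma)$ to $L^2(\{-1,1\}^n)$, and it multiplies $\prod_{i\in S}x_i$ by $(2/\pi)^{|S|/2}$. A function on the cube of degree at most $d$ and norm at most one is therefore equal to $Rp$, for a polynomial $p$ of degree at most $d$ with $\|p\|_2\leq2^d$. Approximating $2^{-d}p$ within $2^{-d}\eta$, we see that Proposition~\ref{pro:lipschitz} holds on the cube with a larger $C$. Part 1 follows by truncation of the degree, as in the Gaussian case.

For the lower bound in \eqref{eq:inverse}, assume that $w=w_d(f)>0$. Let $p$ be the part of $f$ of degrees $1$ to $d$, divided by $w$. Approximating $p$ within $w/2$ gives
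\begin{align*}
  w=\Cov(f,p)\leq2LD(f)+w/2,\qquad L=4e^{Cd\log^2d}w^{-2},
\end{align*}
as required. For the upper bound, let $g$ be convex and $1$-Lipschitz. Let $x^i$ be the point $x$ with the coordinate $i$ flipped, and let $v$ be a subgradient of $g$ at $x$. Then $g(x)-g(x^i)\leq2|v_i|$, so
\begin{align*}
  I(g)=\frac12\sum_i\E\left[(g(Z)-g(Z^i))_+^2\right]\leq2.
\end{align*}
The degrees $1$ to $d$ thus contribute at most $\sqrt2\,w_d(f)$ to $|\Cov(f,g)|$, and the higher degrees at most $\sqrt{2/d}$.
\end{proof}

In Gauss space, the test functions can be taken to be indicators of convex sets.

\begin{corollary}
Let $f:\R^n\to[-1,1]$ be measurable, let $d\geq2$, and set $w=\|\Pi_{\leq d}f-\E f\|_2$. There exists a convex set $A\subset\R^n$ such that, under $\gamma$, $|\Cov(f,\mathbf 1_A)|\geq e^{-Cd\log^2d}w^6$.
\end{corollary}

\begin{proof}
The argument above provides a centered convex $1$-Lipschitz $g$ with $|\Cov(f,g)|\geq e^{-Cd\log^2d}w^3$. Let $\beta=\sup_t|\Cov(f,\mathbf 1_{g\leq t})|$. Since $\Var(g)\leq1$, Chebyshev's inequality gives
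\begin{align*}
  |\Cov(f,g)|\leq\int_\R|\Cov(f,\mathbf 1_{g\leq t})|\,dt\leq\int_\R\min(\beta,2t^{-2})\,dt=4\sqrt{2\beta}.
\end{align*}
One of the convex sets $\{g\leq t\}$ therefore has the required property.
\end{proof}

\section{Lower bounds from the powers of a random matrix}

The example is suggested by a property of the resolvent. For real $t$, the function $(u,B)\mapsto u^T(I-tB)^{-1}u$ is jointly convex on the set where the symmetric matrix $I-tB$ is positive definite. One may thus expect convex functions to see the moments $u^TB^ju$ only through a generating series at \emph{real} arguments. A series such as $\cos(\lambda t)$ is bounded there, although its coefficients are large.

\begin{proposition}\label{pro:example}
For all $\lambda,\delta>0$, there exist $n$ and a polynomial $h$ on $\R^n$ such that
\begin{align*}
  \Pi_{\leq1}h=0,\qquad\cN(h)\leq2,\qquad
  \sum_{j\geq0}\left(\|\Pi_{j+2}h\|_2-\frac{\lambda^j}{j!}\right)^2\leq\delta^2.
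\end{align*}
\end{proposition}

\subsection{Construction of the example}

We use the Segal--Bargmann transform $\tilde f(\theta)=\E[f(Z+\theta)]$. It is a bijection on polynomials and maps $\cH_j$ onto the homogeneous polynomials of degree $j$. It is an isometry for the Fock norm, in which the monomials $\theta^\alpha$ are orthogonal with squared norm $\alpha!$. This is also the $L^2$ norm for the standard complex Gaussian measure. By equivalence of Gaussian moments, it is thus submultiplicative up to a constant depending on the degrees only.

Let $\R^n$ be the space of pairs $\theta=(u,Y)$, where $u\in\R^k$ and $Y$ is a symmetric $k\times k$ matrix, with squared norm $\|u\|^2+\|Y\|_F^2$. Set $B=\sqrt{2/k}\,Y$, and define $f_j\in\cH_{j+2}$ by
\begin{align*}
  \tilde f_j(\theta)=k^{-1/2}u^TB^ju.
\end{align*}
In this subsection, $k\to\infty$ while all degrees stay fixed.

Expand $u^TB^ju$ over the paths $(i_0,\ldots,i_j)$. Each off-diagonal entry of $B$ is $k^{-1/2}$ times an orthonormal coordinate. For $j\geq1$, the paths with distinct vertices produce $(1+o(1))k^{j+1}/2$ distinct squarefree monomials, each of them twice. There are $O(k^j)$ other paths, and each monomial comes from $O(1)$ paths. Therefore
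\begin{align}\label{eq:normfj}
  \|f_j\|_2^2\longrightarrow2,
\end{align}
and this is an equality for $j=0$. The same count over closed paths shows that $\tr(B^j)$ has Fock norm $O(1)$ for $j\geq1$.

\begin{lemma}\label{lem:square}
Let $b$ be a real polynomial in one variable, and write $b(t)^2=\sum_ja_jt^j$. There exists a polynomial $h_b\in\cC^*$ such that $\|h_b-\sum_ja_jf_j\|_2=O(k^{-1/2})$.
\end{lemma}

\begin{proof}
Write $b(t)=b(0)+t\beta(t)$, and let $y:\R^n\to\R^k$ be the polynomial map with $\tilde y(\theta)=\beta(B)u$. Define a polynomial field $\Sigma$ of positive semidefinite matrices through its quadratic form:
\begin{align*}
  \theta^T\Sigma(x)\theta=k^{-1/2}\|b(0)u+By(x)\|^2.
\end{align*}
Two integrations by parts provide a polynomial $h_b$ such that $\langle h_b,g\rangle=\E\tr(\Sigma\nabla^2g)$ for all $g\in W^{2,2}$. Applying this to $P_rg$ with $g\in\cC$ and letting $r\to1$ shows that $h_b\in\cC^*$.

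The choice $g(x)=e^{\theta^Tx-\|\theta\|^2/2}$ gives $\tilde h_b(\theta)=\E[\theta^T\Sigma(Z+\theta)\theta]$. Expanding $y(Z+\theta)$ in Hermite polynomials of $Z$, we obtain
\begin{align*}
  \tilde h_b(\theta)=k^{-1/2}u^Tb(B)^2u+k^{-1/2}\sum_{l\geq1}\frac{R_l(\theta)}{l!},
  \qquad R_l=\sum_{K\in[n]^l}(\partial_K\tilde y)^TB^2(\partial_K\tilde y).
\end{align*}
The sum over $l$ is finite, and it remains to prove that each $R_l$ has Fock norm $O(1)$.

Put $v=u/\sqrt k$. Before differentiation, $\tilde y^TB^2\tilde y$ is a linear combination of words $k\,v^TB^i[B^2]B^jv$, where the brackets mark the factor that is not differentiated. Summing over $K$ contracts $l$ letters on the left of the mark with $l$ letters of the same type on its right, according to the rules
\begin{align*}
  v_av_{a'}\mapsto k^{-1}\delta_{aa'},\qquad
  B_{ac}B_{a'c'}\mapsto k^{-1}(\delta_{aa'}\delta_{cc'}+\delta_{ac'}\delta_{ca'}).
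\end{align*}
Hence $R_l$ is a combination of $O(1)$ terms with bounded coefficients. Each term is $k^{1-l}$ times a product of traces of powers of $B$ and of at most one open word $v^TB^jv$.

Perform the contractions one at a time. A contraction either splits one trace off a factor, reverses a segment inside a factor, merges two factors, or closes the open word into a trace. It therefore increases the number of unmarked traces by at most one. The first contraction creates none, because its two letters lie on opposite sides of the mark. In the end there are at most $l-1$ unmarked traces, each of norm $O(k)$. The marked trace, if there is one, contains $B^2$ and has norm $O(1)$. The open word has norm $O(k^{-1/2})$ by \eqref{eq:normfj}. Each term thus has norm $O(k^{1-l}k^{l-1})=O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:example}]
Let $b_1$ and $b_2$ be Taylor polynomials of $\cos(\frac{\lambda t}2+\frac\pi8)$ and $\sin(\frac{\lambda t}2+\frac\pi8)$. As their order grows, $b_1^2+b_2^2\to1$ and $b_1^2-b_2^2\to\cos(\lambda t+\frac\pi4)$, in the $\ell^1$ norm of the coefficients. The coefficient of order $j$ of the last function has modulus $\lambda^j/(\sqrt2\,j!)$.

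Set $h=h_{b_1}-h_{b_2}$. Both terms belong to $\cC^*$, so $\Pi_{\leq1}h=0$ and $|\langle h,g\rangle|\leq\langle h_{b_1}+h_{b_2},g\rangle$ for all $g\in\cC$. Hence $\cN(h)\leq\|h_{b_1}+h_{b_2}\|_2$. Choose the order large, and then $k$ large. By Lemma~\ref{lem:square} and \eqref{eq:normfj}, this last norm is close to $\sqrt2$, and the sequence $(\|\Pi_{j+2}h\|_2)_j$ is close in $\ell^2$ to $(\lambda^j/j!)_j$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of the lower bound in Theorem~\ref{the:poly}]
Take $h$ from Proposition~\ref{pro:example} with $\lambda=\log(1/\eta)$, so that $\|h\|_2\leq\eta^{-1}+\delta$. Testing approximations of $\Pi_dh/\|\Pi_dh\|_2$ against $h$ gives $\|\Pi_dh\|_2\leq2K_d(\eta)+\eta\|h\|_2$. Letting $\delta\to0$, we obtain
\begin{align*}
  \frac{\lambda^{d-2}}{(d-2)!}\leq2K_d(\eta)+1\leq4K_d(\eta),
\end{align*}
because $K_d(\eta)\geq1-\eta\geq\frac12$ by the triangle inequality.
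\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}, part 2]
Let $\lambda$ be the largest integer such that $d=2\lambda+2\leq(16\varepsilon)^{-2}$. We have $\lambda^\lambda/\lambda!\geq2^{\lambda-1}$, and the numbers $\lambda^j/j!$ at least halve at each step after $j=2\lambda$. For small $\delta$, Proposition~\ref{pro:example} therefore provides a centered $h$ with
\begin{align*}
  \cN(h)\leq2,\qquad\|h\|_2\geq2^{\lambda-2},\qquad\|\Pi_{\leq d}h\|_2\geq\tfrac12\|h\|_2.
\end{align*}
These properties persist when $h$ is replaced by $N^{-1/2}\sum_{i=1}^Nh(x_i)$ on $(\R^n)^N$. Indeed, for $g\in\cC$, the functions $\E[g\mid x_i]-\E g$ are convex, and their squared norms sum to at most $\|g\|_2^2$.

Let $r=\sqrt{1-1/d}$, so that $r^d\geq\frac12$. After this replacement with $N$ large, the central limit theorem gives $\|P_rh\|_1\geq\frac12\|P_rh\|_2\geq\frac18\|h\|_2$. The function $f=d^{-1/2}P_r(\operatorname{sign}P_rh)$ is $1$-Lipschitz, as one sees by differentiating the Gaussian kernel, and
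\begin{align*}
  \langle h,f\rangle=d^{-1/2}\|P_rh\|_1\geq2\varepsilon\|h\|_2.
\end{align*}
If \eqref{eq:approx} holds, then $\Var(g_i)\leq L^2$ gives $\langle h,f\rangle\leq4L+\varepsilon\|h\|_2$. Hence $L\geq\varepsilon2^{\lambda-4}$, which is at least $\exp(c\varepsilon^{-2})$ for small $\varepsilon$.
\end{proof}

We finally return to general convexly concentrated vectors.

\begin{corollary}\label{cor:cubic}
For every $A>0$, there exist a random vector $X$ and a polynomial $q$ of degree three with the following properties. The vector $X$ satisfies \eqref{eq:conc}, with absolute constants, for all convex $1$-Lipschitz functions. Moreover $\E\|\nabla^jq(X)\|^2\leq9$ for $j=1,2,3$, and $\Var(q(X))\geq A$.
\end{corollary}

\begin{proof}
Truncating and centering the function of Proposition~\ref{pro:example}, we obtain a bounded centered $h$ with $\cN(h)\leq3$, and a $p\in\cH_3$ with $\|p\|_2=1$ and $\langle h,p\rangle\geq\lambda/2$. For $N\geq4\|h\|_\infty^2$ and $t\in[0,1]$, set
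\begin{align*}
  \mu_t=\big((1+tN^{-1/2}h)\gamma\big)^{\otimes N}.
\end{align*}
Each factor has a density between $\frac12$ and $\frac32$ with respect to $\gamma$. By perturbation and tensorization of the logarithmic Sobolev inequality \cite[Chapter 5]{LED01}, $\mu_t$ satisfies \eqref{eq:conc} with absolute constants.

Let $g$ be convex and $1$-Lipschitz. The bound on $\cN(h)$ and the Gaussian Poincar\'e inequality in each block give
\begin{align*}
  \left|\frac d{dt}\int g\,d\mu_t\right|
  \leq\frac3{\sqrt N}\sum_{i=1}^N\left(2\int\|\nabla_{x_i}g\|^2d\mu_t\right)^{1/2}\leq3\sqrt2.
\end{align*}
A vector $X$ with law $\frac12(\mu_0+\mu_1)$ is therefore convexly concentrated with absolute constants. The polynomial $q=N^{-1/2}\sum_ip(x_i)$ satisfies $\E\|\nabla^jq(X)\|^2\leq\frac32\cdot3!=9$. Its means under $\mu_0$ and $\mu_1$ are $0$ and $\langle h,p\rangle$, so its variance is at least $\lambda^2/16$.
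\end{proof}

\appendix
\section{Proof of Proposition~\ref{pro:dual}}\label{app:dual}

The argument combines three ideas from optimal transport. The first is the convexity of entropy along generalized geodesics, due to Ambrosio, Gigli and Savar\'e \cite{AGS08}. The second is the Sobolev estimate of Kolesnikov \cite{KOL13}. The third is a two-measure variant of the moment measure equation of Cordero-Erausquin and Klartag \cite{CK15}.

Let $\pi$ be the measure $\gamma$ conditioned on the centered ball $B_R$, and let $H(\cdot|\cdot)$ denote relative entropy. Consider an absolutely continuous probability measure $\rho$ with finite second moment. Let $T_\pi$ and $T_\nu$ be the gradients of convex functions that push $\rho$ to $\pi$ and to a probability measure $\nu$ on $B_R$. They exist and are unique by Brenier's theorem. By \cite[Propositions 9.3.2 and 9.3.9]{AGS08}, the image $\mu_t$ of $\rho$ under $(1-t)T_\pi+tT_\nu$ satisfies
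\begin{align*}
  0\leq H(\mu_t|\pi)\leq tH(\nu|\pi)-\frac{t(1-t)}2\int\|T_\nu-T_\pi\|^2d\rho.
\end{align*}
Dividing by $t$ and letting $t\to0$ gives
\begin{align}\label{eq:talagrand}
  \int\|T_\nu-T_\pi\|^2d\rho\leq2H(\nu|\pi).
\end{align}

\begin{lemma}[{\cite[Section 4]{KOL13}}]\label{lem:kol}
Assume that $\rho=e^{-U}d\theta$, where $U-\frac\tau2\|\theta\|^2$ is Lipschitz for some $\tau>0$. Then $T_\pi$ has a weak derivative $DT_\pi$, which is symmetric and positive semidefinite, and $\int\|DT_\pi\|_F^2\,d\rho\leq\int\|\nabla U\|^2d\rho$.
\end{lemma}

\begin{proof}
We recall the argument, since our target has compact support. Let $e$ be a unit vector, and let $\rho_t$ be the translate of $\rho$ by $te$. The map $T_\pi(\cdot+te)$ is the gradient of a convex function, and it pushes $\rho$ to the image of $\rho_t$ under $T_\pi$. Relative entropy decreases under a common map, so \eqref{eq:talagrand} gives
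\begin{align*}
  \int\|T_\pi(\theta+te)-T_\pi(\theta)\|^2d\rho\leq2H(\rho_t|\rho)=t^2\int(\partial_eU)^2d\rho+o(t^2).
\end{align*}
The expansion follows by dominated convergence in $H(\rho_t|\rho)=\int(\phi\log\phi-\phi+1)d\rho$, where $\log\phi=U(\theta)-U(\theta-te)$. Divide by $t^2$, let $t\to0$, and sum over an orthonormal basis.
\end{proof}

\begin{lemma}\label{lem:order}
Let $h$ be bounded, with $\int hg\,d\pi\geq0$ for all convex Lipschitz $g$. For every polynomial $f$,
\begin{align*}
  -\int hf\,d\pi\leq a_R\|h\|_{L^2(\pi)},\qquad\text{where}\quad a_R^2=\int\|(\nabla^2f)_-\|_F^2\,d\pi.
\end{align*}
\end{lemma}

\begin{proof}
For small $t>0$, $\nu=(1+th)\pi$ is a probability measure. Fix $\tau>0$. Let $\mathcal U$ be the set of $2R$-Lipschitz functions on $\R^n$ that vanish at $0$. It is convex, and compact for locally uniform convergence. For $u\in\mathcal U$, let $\rho_u$ be the probability measure proportional to $e^{-u-\tau\|\theta\|^2/2}d\theta$. Let $\psi_\pi$ and $\psi_\nu$ be the convex functions vanishing at $0$ whose gradients push $\rho_u$ to $\pi$ and $\nu$. Both are $R$-Lipschitz.

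The map $u\mapsto\psi_\nu-\psi_\pi$ from $\mathcal U$ to itself is continuous. Indeed, $\rho_u$ depends continuously on $u$ in total variation, and locally uniform convergence of convex functions implies almost everywhere convergence of their gradients. Every limit point of the potentials is thus identified by uniqueness in Brenier's theorem. The Schauder--Tychonoff theorem provides a fixed point. The corresponding measure $\rho=e^{-U}d\theta$ satisfies
\begin{align*}
  \nabla U=w+\tau\theta,\qquad w=T_\nu-T_\pi.
\end{align*}

The Legendre transform $\psi_\nu^*$ is nonnegative and $\nu$-integrable, and it is an increasing limit of convex Lipschitz functions. Fenchel's inequality and the hypothesis on $h$ give
\begin{align*}
  \int\theta^Tw\,d\rho\geq\int\psi_\nu^*\,d\nu-\int\psi_\nu^*\,d\pi\geq0.
\end{align*}
Since $\int\theta^T\nabla U\,d\rho=n$, it follows that $\|\tau\theta\|_{L^2(\rho)}\leq\sqrt{\tau n}$. Writing $H=H(\nu|\pi)$, we deduce from \eqref{eq:talagrand} that $\|\nabla U\|_{L^2(\rho)}\leq\sqrt{2H}+\sqrt{\tau n}$.

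Let $b$ be a bound for the norms of $\nabla f$ and $\nabla^2f$ on $B_R$. Taylor's formula, an integration by parts and Lemma~\ref{lem:kol} give successively
\begin{align*}
  \int f\,d\nu-\int f\,d\pi
  &\geq\int\nabla f(T_\pi)^Tw\,d\rho-bH\\
  &\geq\int\tr\left(\nabla^2f(T_\pi)DT_\pi\right)d\rho-b\sqrt{\tau n}-bH\\
  &\geq-a_R\left(\sqrt{2H}+\sqrt{\tau n}\right)-b\sqrt{\tau n}-bH.
\end{align*}
Let $\tau\to0$. Then divide by $t$ and let $t\to0$, using $2H/t^2\to\|h\|_{L^2(\pi)}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:dual}]
Let $f$ be a polynomial, and set $\chi_R(v)=\max_{|t|\leq R}(tv-t^2/2)$. In the following formula, $g$ ranges over the convex Lipschitz functions, and $\phi$ over the weakly compact set $\{|\phi|\leq R\}\subset L^2(\pi)$. The minimax theorem gives
\begin{align*}
  \inf_g\int\chi_R(g-f)\,d\pi=\max_\phi\inf_g\int\left(\phi(g-f)-\frac{\phi^2}2\right)d\pi\leq\frac{a_R^2}2.
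\end{align*}
For the inequality, note that the inner infimum is $-\infty$ unless $\phi$ satisfies the hypothesis of Lemma~\ref{lem:order}. In that case it is at most $a_R\|\phi\|_{L^2(\pi)}-\frac12\|\phi\|_{L^2(\pi)}^2$.

Choose $g_R$ within $1/R$ of the infimum. As $R\to\infty$, these convex functions are bounded in $L^1$ on every ball, so a subsequence converges pointwise to a convex function $g$. By Fatou's lemma, $\|g-f\|_2\leq\|(\nabla^2f)_-\|_2$. For $h\in\cC^*$, we deduce that
\begin{align*}
  -\langle h,f\rangle\leq\langle h,g-f\rangle\leq\|h\|_2\|(\nabla^2f)_-\|_2.
\end{align*}

As $h$ is orthogonal to affine functions, $\nabla^2f\mapsto-\langle h,f\rangle$ is a well-defined linear form on the Hessians of polynomials. It is dominated by $A\mapsto\|h\|_2\|A_-\|_2$. This functional is sublinear on square integrable fields of symmetric matrices, since it is a multiple of the distance to the cone of positive semidefinite fields. By the Hahn--Banach and Riesz theorems, there exists a symmetric field $\Sigma$ such that $\langle h,f\rangle=\E\tr(\Sigma\nabla^2f)$ for all polynomials $f$, and
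\begin{align*}
  -\E\tr(\Sigma A)\leq\|h\|_2\|A_-\|_2\qquad\text{for all }A.
\end{align*}
Positive semidefinite fields $A$ show that $\Sigma$ is positive semidefinite. The choice $A=-\Sigma$ then gives $\|\Sigma\|_2\leq\|h\|_2$. The identity extends to $W^{2,2}$ by density of the polynomials.
\end{proof}

\end{document}
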